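\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{booktabs,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hp}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{A Sharp Behavioral Uncertainty Principle and the Tap Complexity of Energy-Conserving Dynamic Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonlinear device may be asked to follow a static characteristic that its power supply can afford on average, but not at every sample. It must then lower its gain, which causes static distortion, or adapt to past inputs, which causes dynamic distortion. This paper determines the resulting trade-off for time-invariant systems with $n$ delay taps. Energy must be conserved for every input, while distortion is measured under an independent and identically distributed input.

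When mean demand equals mean supply, the natural scale of both distortion powers is $\sigma^2/(4Pn)$, where $P$ is the mean power and $\sigma^2$ is the variance of the instantaneous power deficit. We find the exact limiting region of attainable distortion pairs on this scale. It does not depend on the characteristic, the supply, or the input distribution. It does depend on how densely the taps occupy the delay line.

The least total distortion is $1/2$ on this scale for consecutive taps and $1/e$ for unrestricted taps. Randomly thinned delay lines attain the second value. In every asymptotically optimal system, the static share of the distortion, known as the memory finiteness index, tends to $1/\pi$ in the first case and to $1/e$ in the second.
\end{abstract}

\begin{IEEEkeywords}
Behavioral modeling, Complexity, Dissipativity, Dynamic nonlinear systems, Finite memory, Power amplifiers, Structured decomposition, Variance bounds.
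\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{N}{onlinear} systems with memory are commonly modeled by applying a nonlinear map to a few delayed input samples. Truncated Volterra series, memory polynomials, and time-delay neural networks all have this form \cite{schetzen,morgan}. A physical device is subject to a further constraint: it cannot deliver more energy than it receives \cite{willems,hill}. This constraint applies to every input, including inputs that are very unlikely in normal operation.

Bulusu and Sillanp\"a\"a \cite{bulusu} split the distortion $d$ of such a system into a static residual $r$ and a dynamic residual $h$, and measure the split by a memory finiteness index. They also propose a Behavioral Uncertainty Principle, according to which the First Law of Thermodynamics prevents the two residuals from being small together. The inequality offered for it is $\E[hr]\geq-\frac12\E[r^2]$. That inequality allows $r=h=0$. When the static part is the least-squares one, it also holds for systems that create energy. It therefore leaves the following question open:
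\begin{center}
\emph{Which pairs of static and dynamic distortion does energy conservation permit in a system with a given number of taps?}
\end{center}

The closest work on the cost of energy conservation is that of Sandberg, Delvenne, and Doyle \cite{sandberg}. They approximate active systems over a finite horizon by lossless systems with an initial charge. Their error estimates are upper bounds, and they suggest optimal approximation with fixed resources as a topic for future work. Passive nonlinear finite impulse response models \cite{wang} and dissipative neural models \cite{xu} enforce energy constraints within particular architectures, without determining the least error over all architectures. Energy-harvesting theory studies the loss caused by a finite battery \cite{srivastava,shaviv}. There the controller observes the battery level, so its dependence on past inputs is unrestricted. The recent memory uncertainty relation of Haruna and Nakajima \cite{haruna} concerns recall and state fluctuations, and involves no supply constraint. To our knowledge, neither the trade-off studied here nor its dependence on tap placement has been determined before.

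The paper makes four contributions:
\begin{itemize}
\item \textbf{Uncertainty Inequality:} \textbf{Theorem~\ref{thm:finite}} bounds a weighted sum of the two residual norms from below, for every number and placement of taps.
\item \textbf{Exact Static--Dynamic Region:} \textbf{Theorem~\ref{thm:region}} gives the limiting region of attainable pairs at power balance, for every tap density.
\item \textbf{Optimality of Random Thinning:} \textbf{Theorem~\ref{thm:realization}} and \textbf{Lemma~\ref{lem:thinning}} attain this region with randomly retained blocks of taps. The resulting systems conserve energy for every input.
\item \textbf{Tap Complexity and Memory Finiteness:} \textbf{Theorem~\ref{thm:complexity}} gives the sharp distortion constants $1/2$ and $1/e$, and the limiting indices $1/\pi$ and $1/e$.
\end{itemize}

Several ingredients are borrowed. The change of measure in Theorem~\ref{thm:finite} is that of the Hammersley--Chapman--Robbins bound \cite{hammersley,chapman}. Testing a sliding-window rule on cyclic strings also gives lower bounds for sequence sampling schemes \cite{kille}. Writing a conservation law as a telescoping local identity is standard for lattice systems \cite{hattori}.

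\textbf{Section~\ref{sec:framework}} sets up the model. \textbf{Section~\ref{sec:foundations}} proves the uncertainty inequality and treats unbalanced supplies. \textbf{Section~\ref{sec:region}} determines the region, and \textbf{Section~\ref{sec:complexity}} derives the tap complexity. \textbf{Section~\ref{sec:anchor}} evaluates the results for two devices. The appendices contain the construction.

\section{Energy-Constrained Decomposition Framework}\label{sec:framework}
\subsection{System Model and the First Law}
Inputs take values in a Borel set $\mathcal X\subseteq\mathbb C$. A \emph{tap set} is a finite set $T$ of nonnegative integers containing $0$. A system with tap set $T$ is a rule
\[
y_t=F\bigl((x_{t-j})_{j\in T}\bigr),\qquad t\in\mathbb Z,
\]
where $F$ is any measurable complex-valued function. It has $n=|T|$ taps, \emph{span} $1+\max T$, and \emph{density} $n/(1+\max T)$. Density one means that the taps are consecutive.

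A measurable \emph{supply} $w:\mathcal X\to[0,\infty)$ specifies the energy received with each sample. An unpowered device has $w(x)=|x|^2$, and a constant source has constant $w$.

\begin{definition}[Dissipative System]
A system is \emph{dissipative} if, for every $M\geq1$ and every input of period $M$,
\begin{equation}\label{eq:firstlaw}
\sum_{t=1}^M|y_t|^2\leq\sum_{t=1}^M w(x_t).
\end{equation}
It has \emph{storage} $B$ if $\sum_{t\in J}(|y_t|^2-w(x_t))\leq B$ for every input and every finite interval $J$.
\end{definition}

\begin{remark}
Condition \eqref{eq:firstlaw} is the cyclic form of dissipativity \cite{hill}. It only excludes perpetual motion, and it follows from finite storage. We prove the lower bounds under \eqref{eq:firstlaw}, and attain the region of Section~\ref{sec:region} with finite storage. Both conventions therefore give the same region.
\end{remark}

\subsection{Static and Dynamic Residuals}
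Fix a measurable \emph{target characteristic} $g:\mathcal X\to\mathbb C$. Its energy demand is $a=|g|^2$, and its deficit is $\xi=a-w$. We assume throughout:
\begin{enumerate}
\item[\textbf{(A1)}] \textbf{Operating input:} The samples $X_t$ are independent and identically distributed (i.i.d.).
\item[\textbf{(A2)}] \textbf{Moments:} The variables $a(X_0)$ and $w(X_0)$ have finite moments of all orders. Moreover, $P=\E[a]>0$ and $\sigma^2=\Var(\xi)>0$.
\end{enumerate}
We write $X=X_0$ and $Y=Y_0$, omit the argument $X$ inside expectations, and put $\|V\|=(\E|V|^2)^{1/2}$. The output of a dissipative system is square-integrable, by \eqref{eq:tilted} below. Define
\begin{align*}
G&=\E[Y\mid X], & d&=Y-g(X),\\
r&=G-g(X), & h&=Y-G.
\end{align*}
For $g(x)=x$ these are the objects of \cite{bulusu}, with $G$ chosen as the least-squares static fit. The residuals are complementary orthogonal projections of $d$. Hence $\|d\|^2=\|r\|^2+\|h\|^2$, and the \emph{memory finiteness index} of \cite{bulusu} is
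\[
\mathcal M=1-\frac{\|h\|^2}{\|d\|^2}=\frac{\|r\|^2}{\|d\|^2}.
\]
For $p\in[0,1]$, let $D_n(p)$ be the infimum of $\|d\|^2$ over dissipative systems with $n$ taps and density at least $p$. The choice $p=0$ leaves the taps unrestricted. \textbf{Table~\ref{tab:notation}} collects the notation.

\begin{table}[t]
\centering
\caption{Principal Symbols}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$n$, $p$ & Number of taps, lower bound on their density\\
$g$, $w$ & Target characteristic, supply\\
$a=|g|^2$, $\xi=a-w$ & Demand, deficit\\
$P$ & Mean demand\\
$\theta$, $\sigma^2$ & Mean and variance of the deficit\\
$r$, $h$, $d$ & Static, dynamic, and total distortion\\
$\kappa_n$ & Distortion scale $\sigma/(2\sqrt{Pn})$\\
$Z$, $Z'$ & Independent standard normal variables\\
$\gamma$, $\sd$ & Standard normal law, standard deviation\\
\bottomrule
\end{tabular}
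\end{table}

\section{Physical Limits for Arbitrary Tap Sets}\label{sec:foundations}
\subsection{A Lower Bound for Every Number of Taps}
A system with few taps cannot reliably distinguish its operating input from a slightly more demanding one. It must conserve energy under both.

\begin{theorem}[Uncertainty Inequality]\label{thm:finite}
Let $\rho\geq0$ be bounded, with $\E[\rho]=1$. Every dissipative system with $n$ taps satisfies
\begin{equation}\label{eq:finite}
\boxed{\|r\|+\chi_n\|h\|\geq
\frac{\sqrt{\E[\rho a]}-\sqrt{\E[\rho w]}}{\sqrt{\sup\rho}},}
\end{equation}
where $\chi_n=\bigl((\E[\rho^2])^{n-1}-1\bigr)^{1/2}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The subscript $\rho$ will refer to i.i.d.\ inputs whose marginal has density $\rho$ with respect to the law of $X$. Draw a block of such inputs longer than the span, and repeat it periodically. Taking expectations in \eqref{eq:firstlaw} gives
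\begin{equation}\label{eq:tilted}
\|Y\|_\rho^2\leq\E[\rho w].
\end{equation}
Let $G_\rho=\E[Y\Lambda\mid X]$, where $\Lambda=\prod_{j\in T\setminus\{0\}}\rho(X_{-j})$. This is a version of $\E_\rho[Y\mid X]$, so $\|G_\rho\|_\rho^2\leq\E[\rho w]$.

The variable $\Lambda$ is independent of $X$, with mean one and variance $\chi_n^2$. Thus $G_\rho-G=\E[h(\Lambda-1)\mid X]$, and conditional Cauchy--Schwarz gives $\|G_\rho-G\|\leq\chi_n\|h\|$. Consequently,
\begin{align*}
\sqrt{\E[\rho a]}&\leq\|G_\rho\|_\rho+\|g(X)-G_\rho\|_\rho\\
&\leq\sqrt{\E[\rho w]}+\sqrt{\sup\rho}\,\bigl(\|r\|+\chi_n\|h\|\bigr).\qedhere
\end{align*}
\end{proof}

\begin{remark}
If $\Pr(\xi>0)>0$, taking $\rho$ proportional to $\one\{\xi>0\}$ makes the right side of \eqref{eq:finite} positive. The residuals then cannot both vanish, and $D_n(p)>0$.
\end{remark}

\subsection{Power Surplus and Power Deficit}
Let $\theta=\E[\xi]$. For $w(x)=|x|^2$, this is the static indicator of \cite{bulusu} evaluated on the target. The next result shows that $\theta=0$ is the threshold for accurate operation.

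\begin{theorem}[Unbalanced Supplies]\label{thm:unbalanced}
For every $p\in[0,1]$:
\begin{enumerate}
\item[(i)] If $\theta<0$, $\xi$ is bounded, and $\Pr(\xi>0)>0$, then
\[
D_n(p)^{1/n}\to\min_{\tau\geq0}\E[e^{\tau\xi}]<1.
\]
\item[(ii)] If $\theta>0$, then $D_n(p)\to(\sqrt P-\sqrt{\E[w]})^2$. Along dissipative systems approaching this value, $\mathcal M\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:unbalanced}]
Consider the switch
\[
y_t=g(x_t)\,\one\Bigl\{\textstyle\sum_{i=0}^{n-1}\xi(x_{t-i})\leq0\Bigr\}.
\]
In an interval $J$, select the last time $t_1$ at which it is on, then the last such time $t_2\leq t_1-n$, and so on. The windows $(t_i-n,t_i]$ are disjoint and cover all on-times in $J$. In each window, the output energy is at most the supply. Thus the output on $J$ is at most the supply on $J$ and the preceding $n$ samples. For a periodic input, letting $|J|\to\infty$ proves \eqref{eq:firstlaw}.

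\textbf{Case (i).} For every $\tau\geq0$, the switch satisfies $\|d\|^2\leq\E[ae^{\tau\xi}](\E[e^{\tau\xi}])^{n-1}$. For the converse, let $\tau_*>0$ be the minimizer, take $\tau>\tau_*$, and put $\rho=e^{\tau\xi}/\E[e^{\tau\xi}]$. Then $\E[\rho\xi]>0$. If $H>\E[\rho\log\rho]$, the event $A=\{\prod_{j\in T}\rho(X_{-j})\leq e^{nH}\}$ has $\rho$-probability tending to one. By \eqref{eq:tilted}, every dissipative system obeys
\[
e^{nH/2}\|d\|\geq\|d\one_A\|_\rho
\geq\|g(X)\one_A\|_\rho-\sqrt{\E[\rho w]}.
\]
The right side depends on the system only through $n$, and has a positive limit. Finally, $\E[\rho\log\rho]\to-\log\E[e^{\tau_*\xi}]$ as $\tau\downarrow\tau_*$.

\textbf{Case (ii).} Taking $\rho=1$ in \eqref{eq:finite} gives $\|r\|\geq\sqrt P-\sqrt{\E[w]}$. For $0\leq b<\sqrt{\E[w]/P}$, the switch built for the target $bg$ has $\|Y-bg(X)\|\to0$ by the law of large numbers. Let $b$ increase to its upper limit, or use $Y=0$ if $\E[w]=0$. Both claims follow.
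\end{proof}

\section{The Exact Static--Dynamic Region}\label{sec:region}
For the rest of the paper we add one assumption:
\begin{enumerate}
\item[\textbf{(A3)}] \textbf{Power balance:} $\theta=0$, that is, $\E[w]=P$.
\end{enumerate}

\begin{definition}[Attainable Pair]
Put $\kappa_n=\sigma/(2\sqrt{Pn})$. A pair $(s,v)$ is \emph{attainable at density $p$} if there are dissipative systems with $n$ taps and density at least $p$, one for each large $n$, such that
\begin{equation}\label{eq:attain}
\limsup_n\frac{\|r\|}{\kappa_n}\leq s,\qquad
\limsup_n\frac{\|h\|}{\kappa_n}\leq v.
\end{equation}
\end{definition}
A diagonal argument shows that the attainable pairs form a closed set.

\subsection{A Scalar Gaussian Problem}
For real $u\in L^2(\gamma)$, define
\begin{align*}
\Hp_pu(x)&=\E\bigl[u(x+\sqrt{1-p}\,Z)\bigr],\\
\mathcal U_p&=\{u\in L^2(\gamma):\Hp_pu(x)\geq x\text{ for a.e. }x\},\\
\mathcal R_p&=\bigcup_{u\in\mathcal U_p}\{(s,v):s\geq\E[u],\ v\geq\sd(u)\}.
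\end{align*}
Moments of $u$ are taken under $\gamma$. For $p<1$, let $\psi_x$ be the density of $\mathcal N(x,1-p)$ with respect to $\gamma$. A Gaussian integral gives
\begin{equation}\label{eq:kernel}
\Hp_pu(x)=\E[u\psi_x],\qquad
\|\psi_x\|^2=\frac{e^{x^2/(1+p)}}{\sqrt{1-p^2}}.
\end{equation}
The map $x\mapsto\psi_x$ is continuous in $L^2(\gamma)$, so for $p<1$ the constraint holds at every $x$. Each $\mathcal U_p$ is closed and convex. Since Gaussian smoothing preserves $u(x)\geq x$, these sets shrink as $p$ increases. Their members satisfy $\E[u]=\E[\Hp_pu(\sqrt pZ)]\geq0$.

\begin{lemma}[The Two Extreme Regions]\label{lem:ends}
\leavevmode
\begin{enumerate}
\item[(i)] In the union defining $\mathcal R_1$, it suffices to use $u(z)=\max(z,b)$, with $-\infty\leq b<\infty$.
\item[(ii)] The region $\mathcal R_0$ consists of the pairs $s,v\geq0$ with
\begin{equation}\label{eq:free}
\boxed{s+v\sqrt{e^{\tau^2}-1}\geq\tau\quad\text{for all }\tau>0.}
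\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ends}]
\textbf{Part (i).} Suppose that $u(z)\geq z$ a.e.\ and $\E[u]\leq s$. If $s=0$, then $u(z)=z$ a.e. Otherwise, choose $b$ so that $V=\max(Z,b)$ has mean $s$. The variable $\lambda=V-b\geq0$ satisfies $\lambda u(Z)\geq\lambda Z=\lambda V$. Hence
\[
s\E[\lambda]+\sd(V)\sd(u)\geq\E[\lambda u]\geq s\E[\lambda]+\Var(V),
\]
and $\sd(u)\geq\sd(V)$.

\textbf{Part (ii).} For $u\in\mathcal U_0$, Cauchy--Schwarz gives
\[
\tau\leq\E\bigl[u(Z)e^{\tau Z-\tau^2/2}\bigr]
\leq\E[u]+\sd(u)\sqrt{e^{\tau^2}-1}.
\]
Both inequalities are equalities for
\begin{equation}\label{eq:exponential}
u^{[\tau]}(z)=\tau+\tau^{-1}\bigl(e^{\tau z-3\tau^2/2}-1\bigr).
\end{equation}
This function belongs to $\mathcal U_0$, because
\[
\Hp_0u^{[\tau]}(x)=\tau+\tau^{-1}\bigl(e^{\tau(x-\tau)}-1\bigr)\geq x.
\]
Its mean $\tau-(1-e^{-\tau^2})/\tau$ takes every positive value as $\tau$ varies. If $(s,v)$ satisfies \eqref{eq:free} and $s=\E[u^{[\tau]}]$, it follows that $v\geq\sd(u^{[\tau]})$. If $s=0$, letting $\tau\downarrow0$ gives $v\geq1$, and $u(z)=z$ suffices.
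\end{proof}

\subsection{The Sharp Behavioral Uncertainty Principle}
Our systems reduce their gain according to the deficits observed in a few long blocks of samples. The rule for doing so is the following object.

\begin{definition}[Template]\label{def:template}
A \emph{template} consists of a tap set $K$, with $k=|K|$, and a continuous function $U:\mathbb R^K\to\mathbb R$ of polynomial growth, such that
\begin{equation}\label{eq:template}
\sum_{i=1}^M\Bigl(U\bigl((\zeta_{i-j})_{j\in K}\bigr)-\sqrt k\,\zeta_i\Bigr)\geq0
\end{equation}
for every $M$ and every real sequence $\zeta$ of period $M$. Its density is $k/(1+\max K)$. Its mean $s_U$ and standard deviation $v_U$ are taken under independent standard normal arguments.
\end{definition}
Applying \eqref{eq:template} to a long repeated Gaussian block shows that $s_U\geq0$.

\begin{theorem}[Static--Dynamic Region]\label{thm:region}
Under (A1)--(A3), for every $p\in[0,1]$,
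\[
\boxed{(s,v)\text{ is attainable at density }p\iff(s,v)\in\mathcal R_p.}
\]
Necessity holds even if \eqref{eq:attain} is required only along a subsequence. Sufficiency holds with systems of finite storage.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
\textbf{Part 1: Necessity for $p=0$.} Let $f$ be bounded, with $\E[f]=0$ and $\E[f^2]=1$. Apply Theorem~\ref{thm:finite} with $\rho=1+\tau f/\sqrt n$. Then $\chi_n^2\to e^{\tau^2}-1$, and the right side of \eqref{eq:finite} is
\[
\bigl(\tau\E[f\xi]/\sigma+o(1)\bigr)\kappa_n.
\]
Let $n\to\infty$, and then let $f\to\xi/\sigma$ in mean square. This proves \eqref{eq:free}, and Lemma~\ref{lem:ends} applies.

\textbf{Part 2: Necessity for $p>0$.} The integer $M=\lceil n/p\rceil$ is at least the span. Repeating $X_{1-M},\dots,X_0$ periodically therefore leaves the output at time zero unchanged. Put
\[
W_n=\frac1{\sigma\sqrt M}\sum_{j=0}^{M-1}\xi(X_{-j}),\qquad
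\omega_n=-\frac{\Re\{\overline{g(X)}\,d\}}{\sqrt P\,\kappa_n}.
\]
Let $\phi\geq0$ be bounded and Lipschitz. Multiply \eqref{eq:firstlaw} by $\phi(W_n)$ and take expectations. Cyclic symmetry gives
\[
\E\bigl[\phi(W_n)(|Y|^2-w(X))\bigr]\leq0.
\]
We also have
\[
|Y|^2\geq a(X)+2\Re\{\overline{g(X)}d\}=a(X)-\sigma\omega_n/\sqrt n,
\]
while symmetry gives $\E[\phi(W_n)\xi(X)]=\sigma\E[\phi(W_n)W_n]/\sqrt M$. Therefore
\begin{equation}\label{eq:weighted}
\sqrt{n/M}\;\E[\phi(W_n)W_n]\leq\E[\phi(W_n)\omega_n].
\end{equation}

Next we average out the current sample. Let $\bar\omega_n=\E[\omega_n\mid X_{-1},X_{-2},\dots]$, which depends only on the taps other than $0$. In this conditional expectation, $r$ contributes a constant and $h$ contributes a variable of mean zero. Cauchy--Schwarz in $X$ gives
\begin{equation}\label{eq:projection}
|\E[\bar\omega_n]|\leq\|r\|/\kappa_n,\qquad
\sd(\bar\omega_n)\leq\|h\|/\kappa_n.
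\end{equation}
Let $W_n'$ be $W_n$ without its $j=0$ term. Since
\[
\E|\xi(X)\omega_n|\leq\frac{\|\xi g\|\,\|d\|}{\sqrt P\kappa_n}=O(1),
\]
the right side of \eqref{eq:weighted} equals $\E[\phi(W_n')\bar\omega_n]+o(1)$. Write
\[
W_n'=\sqrt{n/M}\,Z_n+Z_n',\quad
Z_n=\frac1{\sigma\sqrt n}\sum_{j\in T\setminus\{0\}}\xi(X_{-j}).
\]
The variable $Z_n'$ involves only untapped samples. It is independent of $(\bar\omega_n,Z_n)$ and converges in law to $\sqrt{1-p}\,Z'$.

By \eqref{eq:projection} and the central limit theorem, a subsequence of $(\bar\omega_n,Z_n)$ converges in law to a pair $(\omega,Z)$, which we take independent of $Z'$. The variables $\bar\omega_n$ are bounded in $L^2$, hence uniformly integrable. Thus $u(Z)=\E[\omega\mid Z]$ satisfies $\E[u]\leq s$ and $\sd(u)\leq v$. With $W=\sqrt pZ+\sqrt{1-p}Z'$, the limit of \eqref{eq:weighted} is
\[
\sqrt p\,\E[\phi(W)W]\leq\E[\phi(W)u(Z)].
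\]
Given $W$, the law of $Z$ is $\mathcal N(\sqrt pW,1-p)$. Hence
\[
\E\bigl[\phi(W)\bigl(\Hp_pu(\sqrt pW)-\sqrt pW\bigr)\bigr]\geq0
\]
for all admissible $\phi$. It follows that $u\in\mathcal U_p$.

\textbf{Part 3: Sufficiency.} Theorem~\ref{thm:realization} in \textbf{Appendix~\ref{app:realization}} turns any template into systems of finite storage attaining $(s_U+\varepsilon,v_U)$, for any $\varepsilon>0$.

For $p=1$, use $K=\{0\}$ and $U(z)=\max(z,b)$, together with Lemma~\ref{lem:ends}. For $p<1$, Lemma~\ref{lem:polynomial} in \textbf{Appendix~\ref{app:polynomial}} approximates any $u\in\mathcal U_p$ by polynomials in $\mathcal U_p$. Lemma~\ref{lem:thinning} in \textbf{Appendix~\ref{app:thinning}} turns each such polynomial into a template of density greater than $p$, with an arbitrarily small increase in mean and standard deviation. A diagonal choice of the resulting systems completes the proof.
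\end{proof}

\subsection{Interpretation of the Tap Density}
The function $u$ describes the gain reduction applied when the taps show a normalized deficit $z$. With consecutive taps, an input of period $n$ shows the system the same samples at every time. The reduction must then cover each observed deficit, which is the condition $u(z)\geq z$.

With scattered taps, the system sees changing subsamples of a longer period. The reduction only has to cover the deficit on average over those subsamples, which is the condition $\Hp_pu(x)\geq x$. The sufficiency part shows that, for randomly thinned taps, no other input imposes a further asymptotic constraint.

All the regions share the corner $(0,1)$. A system whose static residual is $o(\kappa_n)$ must have $\|h\|^2\geq(1-o(1))\sigma^2/(4Pn)$, wherever its taps are placed.

\section{Tap Complexity and the Memory Finiteness Index}\label{sec:complexity}
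We now minimize the total distortion. Let $u_p^*$ be the unique element of least norm in $\mathcal U_p$, and put $c(p)=\|u_p^*\|^2$.

\begin{theorem}[Sharp Constants and Limiting Index]\label{thm:complexity}
Under (A1)--(A3), $D_n(p)\sim c(p)\kappa_n^2$. Every sequence of dissipative systems with $n$ taps, density at least $p$, and $\|d\|^2\sim D_n(p)$ satisfies $\mathcal M\to(\E[u_p^*])^2/c(p)$. In particular,
\[
\boxed{
\begin{aligned}
D_n(1)&\sim\frac{\sigma^2}{8Pn}, &\quad \mathcal M&\to\frac1\pi,\\
D_n(0)&\sim\frac{\sigma^2}{4ePn}, &\quad \mathcal M&\to\frac1e.
\end{aligned}}
\]
For $0<p<1$, we have $1/e<c(p)<1/2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
\textbf{Part 1: Convergence.} The unique point of $\mathcal R_p$ nearest to the origin is $(\E[u_p^*],\sd(u_p^*))$. Its attainability gives $\limsup D_n(p)/\kappa_n^2\leq c(p)$. If $\|d\|^2\sim D_n(p)$, the pairs $(\|r\|,\|h\|)/\kappa_n$ are therefore bounded. By Theorem~\ref{thm:region}, every limit point lies in $\mathcal R_p$. Its squared length is at most $c(p)$, so it is the nearest point. Both general claims follow.

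\textbf{Part 2: Extreme densities.} Pointwise minimization gives $u_1^*(z)=\max(z,0)$, with second moment $1/2$ and squared mean $1/(2\pi)$. For $u\in\mathcal U_0$, \eqref{eq:kernel} at $x=1$ gives $\|u\|^2\geq1/e$. Equality holds for $u^{[1]}(z)=e^{z-3/2}$ from \eqref{eq:exponential}, whose mean is $1/e$.

\textbf{Part 3: Intermediate densities.} Using $x=\sqrt{1+p}$ in \eqref{eq:kernel} gives
\[
c(p)\geq(1+p)\sqrt{1-p^2}\,/e.
\]
This exceeds $1/e$ for $0<p\leq1/2$, and $c$ is nondecreasing.

For the upper bound, note that $u_p^*+tf\in\mathcal U_p$ whenever $t\geq0$ and $\Hp_pf\geq0$. Minimality gives $\E[u_p^*f]\geq0$ for all such $f$. By Lemma~\ref{lem:polynomial}(i), $u_p^*$ is either zero or positive almost everywhere. It therefore differs from $\max(z,0)\in\mathcal U_p$, and uniqueness gives $c(p)<1/2$.
\end{proof}

\begin{remark}
The least number of taps needed for $\|d\|^2/P\leq\varepsilon$ is asymptotic to $c(p)\sigma^2/(4P^2\varepsilon)$ as $\varepsilon\to0$. The task enters only through the normalized variance of its power deficit. Scattering the taps saves the fraction $1-2/e\approx26\%$ of them. The full saving requires the ratio of span to tap count to diverge.
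\end{remark}

\section{Worked Examples and Anchor Points}\label{sec:anchor}
\subsection{Two Balanced Devices}
Consider an idealized linear power amplifier fed by a constant source that equals its desired mean output power. After normalizing the gain and neglecting the drive power, we have $g(x)=x$ and $w\equiv P=\E|X|^2$. Here $r$, $h$, and $d$ are exactly the residuals of \cite{bulusu}.

As a second example, consider an unpowered device that should produce a constant envelope without insertion loss. Then $|g|^2\equiv P$ and $w(x)=|x|^2$. Both devices have $\sigma^2=\Var(|X|^2)$.

\subsection{Distortion versus Tap Count}
\textbf{Table~\ref{tab:examples}} evaluates Theorem~\ref{thm:complexity} for either device, with Gaussian and uniform quadrature amplitude modulation (QAM) inputs. The entries are theoretical asymptotic values. In every row, scattering lowers the distortion by $10\log_{10}(e/2)\approx1.33$~dB.

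\begin{table}[t]
\centering
\caption{Least Normalized Distortion $D_n(p)/P$ for Large $n$}\label{tab:examples}
\begin{tabular}{lccc}
\toprule
Input & $\sigma^2/P^2$ & Consecutive & Unrestricted\\
\midrule
Circular Gaussian & $1$ & $1/(8n)$ & $1/(4en)$\\
16-QAM & $8/25$ & $1/(25n)$ & $2/(25en)$\\
64-QAM & $8/21$ & $1/(21n)$ & $2/(21en)$\\
\midrule
Limit of $\mathcal M$ & & $1/\pi$ & $1/e$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Energy conservation and finite memory together force a trade-off between static and dynamic distortion. At power balance, its limiting shape is determined by a scalar Gaussian problem whose only parameter is the tap density. This gives the uncertainty principle proposed in \cite{bulusu} a sharp form, and fixes the memory finiteness index of every asymptotically optimal system.

The analysis assumes an i.i.d.\ operating input, and the exact region is asymptotic in the number of taps. Correlated inputs, rates of convergence, and a closed form for $c(p)$ at intermediate densities remain open.

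\appendices
\section{Realization of Templates by Systems with Finite Storage}\label{app:realization}
A template prescribes a small gain correction that balances the energy on ordinary stretches of input. We shut the output off near all other stretches. The supply collected during each shutdown pays for the boundary losses of the next active period.

\begin{theorem}[Realization Theorem]\label{thm:realization}
Assume (A1)--(A3). Let $(K,U)$ be a template and let $\varepsilon>0$. For all large $n$, there are systems with $n$ taps and storage $O(n^{3/4})$ such that
\[
\|r\|/\kappa_n\to s_U+\varepsilon,\qquad \|h\|/\kappa_n\to v_U.
\]
The lower limit of their densities is at least the density of the template. If $K=\{0\}$, their taps are consecutive.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:realization}]
Choose $C$ and $q\geq1$ with $|U(z)|\leq C(1+\max_j|z_j|)^q$. For a large integer $L$, put
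\[
\delta=\frac1{8q},\qquad \ell=\lceil L^{3/4}\rceil,\qquad
\eta=\frac{\sigma}{2P\sqrt{kL}}.
\]
Implied constants below depend neither on $L$ nor on the input sequence.

\textbf{Part 1: The system.} Write $a_t,w_t,\xi_t$ for the values at $x_t$, and define
\begin{align*}
z_t&=\frac1{\sigma\sqrt L}\sum_{i=1}^{L}\xi_{t-i},&
R_t&=\sum_{i=0}^{L-1}\Bigl(1-\frac iL\Bigr)\xi_{t-i},\\
U_t&=U\bigl((z_{t-jL})_{j\in K}\bigr),& V_t&=U_t+\varepsilon.
\end{align*}
The provisional output is $\tilde y_t=g(x_t)(1-\eta V_t)$. Since $R_t-R_{t-1}=\xi_t-2\eta P\sqrt k\,z_t$, we have
\begin{equation}\label{eq:balance}
\begin{split}
|\tilde y_t|^2-w_t={}&R_t-R_{t-1}\\
&+2\eta P(\sqrt k\,z_t-U_t)+\eta e_t,
\end{split}
\end{equation}
where
\[
e_t=-2P\varepsilon-2(a_t-P)V_t+\eta a_tV_t^2.
\]
Call time $t$ \emph{typical} if the following hold:
\begin{enumerate}
\item[\textbf{(T1)}] The numbers $|z_{t-jL}|$ for $j\in K$, $|e_t|$, $|R_t|/\sqrt L$, and $|R_{t-1}|/\sqrt L$ are all at most $L^\delta$.
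\item[\textbf{(T2)}] $\sum_{i=0}^{\ell-1}e_{t-i}\leq0$.
\item[\textbf{(T3)}] $\sum_{i=0}^{\ell-1}w_{t-i}\geq P\ell/2$.
\end{enumerate}
Call $t$ \emph{open} if all of $t-\ell,\dots,t$ are typical, and \emph{closed} otherwise. Set $y_t=\tilde y_t$ at open times and $y_t=0$ at closed times.

This rule uses only lags in $\bigcup_{j\in K}[jL,(j+1)L+2\ell]$. Given $n$, take the largest $L$ with $k(L+2\ell+1)\leq n$, and add the smallest unused lags until there are $n$ taps. Then $kL/n\to1$, and the span is at most
\[
\max\{n,\ (1+\max K)L+2\ell+1\}.
\]
This proves the claims about density.

\textbf{Part 2: Energy on a typical interval.} Fix any input and any finite interval $I$ of typical times, and sum \eqref{eq:balance} over $I$. The $R$ terms telescope to at most $2L^{1/2+\delta}$. Split $I$ into blocks of length $\ell$ and one shorter remainder. By (T2) on the blocks and (T1) on the remainder, the $e$ terms contribute at most $\eta\ell L^\delta$.

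For the middle term, split $I$ into residue classes modulo $L$. Consider one class, $t_0+L,\dots,t_0+mL$. For $1-\max K\leq i\leq m$, put
\[
\zeta_i=\begin{cases}
z_{t_0+iL},& i\in\{1,\dots,m\}-K,\\
0,&\text{otherwise},
\end{cases}
\]
and extend $\zeta$ with period $m+\max K$. By (T1), $|\zeta_i|\leq L^\delta$. In \eqref{eq:template}, the terms with $1\leq i\leq m$ are exactly the values of $U_t-\sqrt kz_t$ on this class. Each of the other $\max K$ terms is $O(L^{q\delta})$. The sum of $\sqrt kz_t-U_t$ over the class is thus at most $O(L^{1/8})$.

There are at most $L$ classes, and $\eta=O(L^{-1/2})$. For large $L$, we conclude that
\begin{equation}\label{eq:run}
\sum_{t\in I}(|\tilde y_t|^2-w_t)\leq O(L^{5/8})\leq P\ell/2.
\end{equation}

\textbf{Part 3: Energy on an arbitrary interval.} Split the open times of a finite interval $J$ into maximal runs. Each run satisfies \eqref{eq:run}.

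Let $t$ be the start of a run other than the first. Since $t$ is open and $t-1$ is closed, time $t-\ell-1$ is not typical. Hence $t-\ell,\dots,t-1$ are all closed, and they lie between this run and the preceding one. Time $t-1$ is typical, so by (T3) their supply is at least $P\ell/2$. This cancels the excess of the run.

All other closed times contribute $-w_t\leq0$. Only the first run remains, so the system has storage $P\ell/2$.

\textbf{Part 4: Distortion.} Now apply the operating input. We use the following consequence of Burkholder's inequality \cite{burkholder}: for martingale differences $\Xi_i$ and $2\leq\beta<\infty$,
\[
\Bigl\|\sum_{i=1}^m\Xi_i\Bigr\|_{L^\beta}\leq C_\beta\sqrt m\,\max_i\|\Xi_i\|_{L^\beta}.
\]
Together with (A2), it shows that every moment of $z_t$, $R_t/\sqrt L$, $V_t$, and $e_t$ is bounded in $L$. The variable $V_t$ depends only on samples before time $t$, so $(a_t-P)V_t$ is a martingale difference. In every $L^\beta$, therefore,
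\begin{align*}
\frac1\ell\sum_{i=0}^{\ell-1}e_{t-i}&=-2P\varepsilon+O(\ell^{-1/2}),\\
\frac1\ell\sum_{i=0}^{\ell-1}w_{t-i}&=P+O(\ell^{-1/2}).
\end{align*}
By Markov's inequality and a union bound, time zero is closed with probability $O(L^{-b})$ for every $b$. The provisional output $\tilde Y$ has bounded fourth moment, so $\|Y-\tilde Y\|=o(\kappa_n)$.

Finally, $V_0$ is independent of $X$. The static and dynamic residuals of $\tilde Y$ are thus
\[
-\eta g(X)\E[V_0]\quad\text{and}\quad-\eta g(X)(V_0-\E[V_0]).
\]
The variables $z_{-jL}$, $j\in K$, are independent. The central limit theorem and the moment bounds give $\E[V_0]\to s_U+\varepsilon$ and $\sd(V_0)\to v_U$. Since $\eta\sqrt P\sim\kappa_n$, and orthogonal projections are contractions, the residuals of $Y$ have the stated limits.
\end{proof}

\section{Random Thinning of a Delay Line}\label{app:thinning}
Shifting a term of a polynomial in time does not change its sum over a period. A random subset of a delay line contains many shifts of every small pattern, so all the terms can be moved onto that subset.

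\begin{lemma}[Random Thinning Lemma]\label{lem:thinning}
Let $0\leq p<1$, let $u\in\mathcal U_p$ be a polynomial, and let $\varepsilon>0$. There is a template of density greater than $p$ with
\[
s_U\leq\E[u]+\varepsilon,\qquad v_U\leq\sd(u)+\varepsilon.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:thinning}]
The polynomial $Q=\Hp_pu$ satisfies $Q(x)\geq x$. Let $\Delta\geq1$ be its degree. Fix $q\in(p,1)$ and $\alpha>0$. For large $m$, put $m'=\lceil(1+\alpha)m\rceil$.

\textbf{Part 1: The taps.} Place each of $0,\dots,m'-1$ in $K$ independently with probability $q$. For a nonempty $A\subseteq\{0,\dots,m-1\}$ with $|A|\leq\Delta$, let $m_A$ count the translates of $A$ in $\{0,\dots,m-1\}$, and let $k_A$ count those in $K$. Then
\[
\E[k_A]=q^{|A|}(m_A+m'-m)\geq q^{|A|}m_A+q^\Delta\alpha m.
\]
Changing the membership of one point changes $k_A$ by at most $\Delta$. The bounded differences inequality \cite{mcdiarmid} therefore gives
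\[
\Pr(k_A\leq\E[k_A]-t)\leq e^{-2t^2/(m'\Delta^2)}.
\]
There are at most $(m+1)^\Delta$ sets $A$. With probability tending to one, we thus have
\begin{equation}\label{eq:patterns}
k_A\geq q^{|A|}m_A>0\quad\text{for all these }A,
\end{equation}
and also $\bigl||K|-qm'\bigr|\leq m^{2/3}$. Fix such a set and adjoin $0$, which preserves \eqref{eq:patterns}. Its density exceeds $p$ for large $m$. With $k=|K|$ and $\beta=\sqrt{k/m}$, we have $\beta^2\to q(1+\alpha)$.

\textbf{Part 2: The function.} Start from
\[
U^\circ(z_0,\dots,z_{m-1})=Q\Bigl(\frac{\sqrt k}{m}\sum_{j=0}^{m-1}z_j\Bigr).
\]
Since $Q(x)\geq x$, sliding $U^\circ$ over one period of any periodic sequence $\zeta$ gives a sum of at least $\sqrt k\sum_i\zeta_i$.

Expand $U^\circ$ in the orthonormal basis of products of Hermite polynomials. Group the nonconstant basis functions of degree at most $\Delta$ into classes under translation of the variable indices. Consider a class whose variables are indexed by translates of $A$. It has $m_A$ members on $\{0,\dots,m-1\}$. By symmetry of $U^\circ$, they share one coefficient $b$. Replace them by the $k_A$ members supported in $K$, each with coefficient $bm_A/k_A$.

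Doing this for every class, and keeping the constant term, defines a polynomial $U$ on $\mathbb R^K$. The total coefficient of each class is unchanged. Hence all period sums are unchanged, and $(K,U)$ is a template.

\textbf{Part 3: The moments.} The constant term gives $s_U=\E[Q(\beta Z)]$. A class of total degree $i$ has $|A|\leq i$. Its contribution to the variance changes from $b^2m_A$ to
\[
b^2m_A^2/k_A\leq q^{-i}\,b^2m_A,
\]
by \eqref{eq:patterns}. The Hermite component of $U^\circ$ of total degree $i$ is
\[
\frac{\beta^i\,\E[Q^{(i)}(\beta Z)]}{i!}\,
\mathrm{He}_i\Bigl(\frac1{\sqrt m}\sum_jz_j\Bigr),
\]
where $\mathrm{He}_i$ is the monic Hermite polynomial, of squared norm $i!$. Therefore
\[
v_U^2\leq\sum_{i=1}^{\Delta}\Bigl(\frac{\beta^2}{q}\Bigr)^{i}
\frac{(\E[Q^{(i)}(\beta Z)])^2}{i!}.
\]
Let $m\to\infty$, then $\alpha\downarrow0$, and then $q\downarrow p$. Since $\E[Q^{(i)}(\sqrt pZ)]=\E[u^{(i)}]$, the mean tends to $\E[u]$. The variance bound tends to $\sum_{i\geq1}(\E[u^{(i)}])^2/i!=\Var(u)$.
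\end{proof}

\section{Polynomial Approximation under the Gaussian Constraint}\label{app:polynomial}
We use Hamburger's theorem \cite{akhiezer}: a linear functional on real polynomials that is nonnegative on every nonnegative polynomial is integration against a finite positive measure on $\mathbb R$.

\begin{lemma}[Polynomial Approximation Lemma]\label{lem:polynomial}
Let $0\leq p<1$ and $\mathcal C=\{f\in L^2(\gamma):\Hp_pf\geq0\}$.
\begin{enumerate}
\item[(i)] Suppose that $\psi\in L^2(\gamma)$ satisfies $\E[\psi f]\geq0$ for all polynomials $f\in\mathcal C$. Then $\psi\gamma=\nu*\mathcal N(0,1-p)$ for a finite positive measure $\nu$, possibly zero.
\item[(ii)] The polynomials in $\mathcal U_p$ are dense in $\mathcal U_p$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:polynomial}]
\textbf{Part (i).} The operator $\Hp_p$ preserves degrees and leading coefficients, so it is a bijection on polynomials. By Hamburger's theorem, the functional $Q\mapsto\E[\psi\,\Hp_p^{-1}Q]$ is represented by a measure $\nu$. The measure $\mu=\nu*\mathcal N(0,1-p)$ then has the same moments as $\psi\gamma$. Summing the even moments gives
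\[
\int\cosh(tx)\,d\mu(x)=\E[\psi(Z)\cosh(tZ)]<\infty
\]
for all real $t$. The Fourier transforms of $\mu$ and $\psi\gamma$ are therefore entire, with the same Taylor coefficients. Hence $\mu=\psi\gamma$.

\textbf{Part (ii).} Suppose that some $f\in\mathcal C$ lies outside the closure of the polynomials in $\mathcal C$. That closure is a closed convex cone. Separation gives a function $\psi$ as in (i) with $\E[\psi f]<0$. However, $\E|\psi f|<\infty$, so Fubini's theorem gives
\[
\E[\psi f]=\int\Hp_pf\,d\nu\geq0.
\]
This contradiction proves density in $\mathcal C$. The set $\mathcal U_p$ is the translate of $\mathcal C$ by the polynomial $z$, and the claim follows.
\end{proof}

\end{document}
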